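\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}

\title{\bf The Value of Dynamic Control in Markovian\\ Single Server Queues with Abandonments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Markovian single server queue with $K$ classes of impatient customers, in which a controller chooses the admission rates, the order of service and the service rate. Each class has its own abandonment rate, linear holding cost and abandonment cost. All classes have the same exponential service requirement, service is preemptive, and customers may abandon during service. The costs of service and of turning demand away are arbitrary non-negative continuous convex functions that vanish at zero. We prove that, under the long-run average criterion, every policy is matched within a factor $\kappa=1.419\ldots$ in each component of its cost by a static policy. A static policy admits each class at a constant rate and gives each customer, on arrival, a random label that fixes its priority and its service rate. With one class, a constant admission rate and a constant service rate suffice. The constant $\kappa$ is best possible, already for one class without abandonments. We also give a convex program in $4K$ variables that determines the optimal cost within the factor $\kappa$. Finally, we show that no constant factor is possible if the random labels or the common service requirement are dropped.
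\end{abstract}

\section{Introduction}

A manager whose customers abandon can react to congestion by serving faster, by admitting fewer customers, or by changing the order of service. Much of the theory of controlled queues describes how these decisions should depend on the state. In this paper we ask how much can be gained by letting them depend on the state at all, and we determine the largest possible gain for a multiclass single server queue.

Specifically, we consider $K$ classes with Poisson arrivals, class dependent exponential patience times and a common exponential service requirement. Service is preemptive, and customers can abandon while in service. The objective is the long-run average of linear holding and abandonment costs, a convex service cost, and convex costs of turning demand away. We show that the best static policy costs at most $\kappa=1.419\ldots$ times as much as the best dynamic policy, and that $\kappa$ cannot be lowered. Thus dynamic control always saves less than $30\%$, whatever the number of classes, the load, the abandonment rates and the cost functions. The bound holds simultaneously for the mean number of customers of each class, the admission cost of each class and the service cost. As far as we know, it is new even for service rate control of the $M/M/1$ queue.

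The structure of optimal service rates has been studied since Crabill \cite{crabill}; see Stidham and Weber \cite{stidham} and George and Harrison \cite{george}. Ata and Shneorson \cite{ata} treat the joint control of arrival and service rates. Our starting point is the paper of Wu and Ayhan \cite{wu}. They prove that the optimal service rate in an infinite buffer queue with abandonments is monotone, and that an arbitrary compact set of service modes can be replaced by the lower boundary of its convex hull. They propose joint admission and service rate control as a next problem. With several impatient classes, even the scheduling problem alone is only partly understood. Down et al.\ \cite{down} and Bhulai et al.\ \cite{bhulai} give conditions under which a strict priority rule is optimal, and Atar et al.\ \cite{atar} prove that the $c\mu/\theta$ rule is asymptotically optimal in a many-server limit. We do not describe the optimal policy. Instead we bound what any policy can achieve with all three controls.

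The closest earlier results compare static and dynamic speeds for patient customers when the service cost is a power function. Wierman et al.\ \cite{wierman} show that a constant speed, switched off when the system is empty, is within a factor $2$ of optimal for a quadratic cost. Vaze and Nair \cite{vaze} obtain factors depending on the power functions for servers in tandem. Khanna \cite{khanna} treats networks, obtains the golden ratio $1.618\ldots$ for quadratic costs, and notes that the tightness of this bound requires a comparison of static and dynamic speeds even for one server. For one server, our constant is smaller, holds for all convex costs, and allows abandonments. In pricing, Besbes et al.\ \cite{besbes} and Bergquist and Elmachtoub \cite{bergquist} prove guarantees for a static price in loss systems and in queues with a cutoff, and Kim and Randhawa \cite{kim} find the asymptotic value of dynamic pricing. These papers concern revenue or profit at a fixed service rate, whereas our guarantee concerns cost.

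Several ideas in the proof come from elsewhere. As in \cite{besbes,bergquist}, we build the static policy from the steady state of the dynamic one. The constant rates are tail averages, written in the variational form of Rockafellar and Uryasev \cite{rockafellar}. Describing performance by one inequality for each set of classes goes back to Coffman and Mitrani \cite{coffman}. Splitting $K$ classes into $2K-1$ priority levels parallels the rate splitting of Rimoldi and Urbanke \cite{rimoldi}. Abandonments and variable rates destroy the conservation laws on which \cite{coffman} rests. We replace them by two inequalities, one valid for every policy and one valid for priority rules, which match up to the factor $\kappa$.

Section \ref{S2} formulates the problem, and Section \ref{S3} proves the guarantee for static policies. Section \ref{S4} shows that the constant is sharp. Section \ref{S5} treats strict priorities and unequal service requirements. Section \ref{S6} gives the convex program, and Section \ref{S7} lists some open questions.

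\section{Problem formulation}\label{S2}

For a vector $x$ indexed by the classes and a set $S\subseteq\{1,\dots,K\}$, we write $x(S)=\sum_{k\in S}x_k$. The system starts empty. Service requirements are independent, unobserved and exponential with mean $1$. Every class $k$ customer in the system abandons at rate $\theta_k\geq0$. At each time the controller uses the past, and possibly randomization, to choose
\begin{enumerate}
\item[(i)] a rate $\lambda_k\in[\underline\Lambda_k,\Lambda_k]$ at which class $k$ customers enter, where $0\leq\underline\Lambda_k\leq\Lambda_k$;
\item[(ii)] a rate $\mu_k\geq0$ at which class $k$ is served, where $\mu_k=0$ if class $k$ is absent and the total rate $\mu=\sum_k\mu_k$ is at most $\bar\mu<\infty$.
\end{enumerate}
Taking $\underline\Lambda_k=\Lambda_k$ removes admission control.

Class $k$ has a holding cost $h_k$ per unit time and a cost $c_k$ per abandonment. We set $H_k=h_k+c_k\theta_k$ and assume $H_k>0$. When $x_k$ class $k$ customers are present, the cost rate is
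\[
\sum_k H_kx_k+\sum_k g_k(\Lambda_k-\lambda_k)+f(\mu).
\]
The functions $f$ on $[0,\bar\mu]$ and $g_k$ on $[0,\Lambda_k]$ are continuous, convex and non-negative, and they vanish at $0$. Hence they are non-decreasing. A linear $g_k$ is a rejection cost. If the arrival rate is set through a price, and the revenue rate is concave and largest at $\Lambda_k$, then $g_k$ is the revenue given up.

For a policy $\pi$, let $L_k(\pi)$, $G_k(\pi)$, $F(\pi)$ and $C(\pi)$ be the upper limits, as $T\to\infty$, of the expected averages over $[0,T]$ of $x_k$, $g_k(\Lambda_k-\lambda_k)$, $f(\mu)$ and the total cost rate. We call $\pi$ \emph{stable} if every $L_k(\pi)$ is finite.

A \emph{static policy} is given by finitely many labels $j=1,2,\dots$. Label $j$ has a class $k(j)$, an arrival rate $\nu_j$ and a service rate $s_j\in[0,\bar\mu]$. Class $k$ is admitted at the constant rate $a_k=\sum_{j:k(j)=k}\nu_j\in[\underline\Lambda_k,\Lambda_k]$, and each admitted customer independently receives a label $j$ of its class with probability $\nu_j/a_k$. The server works at rate $s_j$ on the oldest customer with the smallest label $j$ present. Labels with $s_j=0$ are placed last, and their customers leave only by abandoning. Let $C^*$ and $C^s$ be the infima of $C(\pi)$ over all policies and over static policies, respectively.

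\begin{remark}
Convexity of $f$ is no restriction if service modes can be randomized, as in \cite{wu}. Given a compact set of modes with non-negative costs and a free idle mode, let $f$ be the lower boundary of its convex hull. A constant rate is then a fixed randomization between at most two modes. For $K=1$, this covers the variant in Remark 3.2 of \cite{wu} when abandonments from service and from the queue have the same rate and cost. In the main model of \cite{wu}, the customer in service does not abandon. That model is covered when every mode has rate at least $\theta$ and cost at least $c\theta$, since subtracting these amounts from all modes gives the present model.
\end{remark}

The next lemma is all that we need to know about a dynamic policy.

\begin{lemma}\label{L21}
For every stable policy $\pi$ there is a random state $N=(N_k)$ and a random action $(\lambda_k,\mu_k)_k$, whose joint law does not depend on the costs, with the following properties. The expectations of $N_k$, $g_k(\Lambda_k-\lambda_k)$, $f(\mu)$ and the total cost rate are at most $L_k(\pi)$, $G_k(\pi)$, $F(\pi)$ and $C(\pi)$, respectively. Moreover, for all $S$ and $i\geq0$,
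\begin{equation}\label{cross}
\E\big[\lambda(S);\,N(S)=i\big]=\E\Big[\sum_{k\in S}(\mu_k+\theta_kN_k);\,N(S)=i+1\Big].
\end{equation}
\end{lemma}

\begin{proof}
Consider the law of the state and the action at a uniformly distributed time in $[0,T]$. By stability, these laws are tight as $T\to\infty$. Take a weak limit point. The bounds follow because the cost rates are continuous and non-negative. The numbers of jumps of the population of $S$ from $i$ to $i+1$ and from $i+1$ to $i$ differ by at most one. So the two sides of \eqref{cross} differ by at most $1/T$ before the limit is taken. Both integrands are bounded and continuous, and \eqref{cross} follows.
\end{proof}

\section{Performance of static policies}\label{S3}

For $z\geq0$, consider the density on $[0,1]$ proportional to $e^{zx}$. Its value at $1$ and its mean are
\[
\beta(z)=\frac{z}{1-e^{-z}},\qquad \ell(z)=\frac{\beta(z)-1}{z},
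\]
with $\beta(0)=1$ and $\ell(0)=1/2$. The function $\ell$ is increasing, since its derivative is a variance. Define
\begin{equation}\label{kappa}
\kappa(z)=\frac{z+\sqrt{z^2+4\beta(z)/\ell(z)}}{2\beta(z)},\qquad \kappa=\sup_{z\geq0}\kappa(z).
\end{equation}
We will see that $1.419<\kappa\leq1.42$. The following theorem is our main result.

\begin{theorem}\label{T31}
In the model of Section \ref{S2}, for every stable policy $\pi$ there is a static policy $\hat\pi$ such that, for all $k$,
\[
L_k(\hat\pi)\leq\kappa L_k(\pi),\quad G_k(\hat\pi)\leq\kappa G_k(\pi),\quad F(\hat\pi)\leq\kappa F(\pi),\quad C(\hat\pi)\leq\kappa C(\pi).
\]
In particular, $C^s\leq\kappa C^*$. The policy $\hat\pi$ depends on $\pi$ but not on the costs, and at most $2K-1$ of its labels have a positive service rate. If $K=1$, one label suffices, so that $\hat\pi$ has one admission rate and one service rate.
\end{theorem}

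The proof has four steps.
\begin{enumerate}
\item We prove an inequality for arbitrary distributions on the non-negative integers (Lemma \ref{L32}). This step determines $\kappa$.
\item We apply it to the population of each set of classes. This gives a system of constraints satisfied by every stable policy (Proposition \ref{P31}).
\item Using correlation inequalities, we bound the mean populations of a priority queue with abandonments in terms of its busy probabilities (Lemma \ref{L34}).
\item We show that every solution of the constraints is achieved by a static policy with no further loss (Proposition \ref{P32}).
\end{enumerate}

\subsection{An inequality for distributions on the integers}

\begin{lemma}\label{L31}
We have $1.419<\kappa\leq1.42$, and $\sigma=1/\kappa$ satisfies
\begin{equation}\label{cont}
\beta(z)\big(\sigma-\ell(z)\big)\leq\sigma(1-\sigma)\qquad\mbox{for all }z\geq0.
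\end{equation}
\end{lemma}

\begin{proof}
The number $\kappa(z)$ is the positive root of $\ell\beta x^2-\ell zx-1=0$. Since $\ell z=\beta-1$, a number $\sigma>0$ satisfies the inequality in \eqref{cont} at $z$ if and only if $1/\sigma\geq\kappa(z)$. This proves \eqref{cont}. Direct evaluation gives $\kappa(0.35)=1.41905\ldots$.

For the upper bound, write $\ell(z)=1/2+\delta$. Then $2\delta=\mathcal L(z/2)$, where $\mathcal L(x)=\coth x-1/x$ is the Langevin function. It is concave on $[0,\infty)$ and vanishes at $0$, so
\[
1-\mathcal L(x)^2-2\mathcal L(x)/x=\mathcal L'(x)\leq\mathcal L(x)/x.
\]
Hence $z\leq12\delta/(1-4\delta^2)$ and $\beta=1+z\ell\leq(1+4\delta)/(1-2\delta)$. A number $\sigma\in(0,1)$ therefore satisfies \eqref{cont} if, for all $\delta$,
\[
4\delta^2-(6\sigma-2\sigma^2-3)\delta+\tfrac12-\sigma^2\geq0.
\]
For $\sigma=1/1.42$, the discriminant is less than $0.055-0.065<0$.
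\end{proof}

From now on, $\sigma=1/\kappa$. Note that $2/3<\sigma<1/\sqrt2$.

\begin{lemma}\label{L32}
Let $p=(p_i)_{i\geq0}$ be a probability distribution with finite mean $m$. Then, for all $A,t\geq0$,
\[
\kappa\sum_{i\geq0}(Ap_i-tp_{i+1})^+\ \geq\ A-t\,\frac{\kappa m}{1+\kappa m}.
\]
\end{lemma}

\begin{proof}
The cases $A=0$ and $t=0$ are immediate, so by scaling we take $A=1$ and $t>0$. We must show that
\[
D(p):=\sum_{i\geq0}(p_i-tp_{i+1})^+\ \geq\ \Phi(m):=\sigma\Big(1-\frac{tm}{\sigma+m}\Big).
\]
The function $\Phi$ is convex and decreasing.

We first reduce to truncated geometric distributions. For $v>0$, let $U_v=\{i:t^ip_i>v\}$. Then
\[
p_i=t^{-i}\int_0^\infty\ind\{i\in U_v\}\,\mathrm dv,\qquad
(p_i-tp_{i+1})^+=t^{-i}\int_0^\infty\ind\{i\in U_v,\ i+1\notin U_v\}\,\mathrm dv.
\]
Split each $U_v$ into maximal intervals. The first identity writes $p$ as a mixture of distributions proportional to $t^{-i}$ on an interval. The second shows that $D(p)$ is the same mixture of their values of $D$. By Jensen's inequality, it is enough to treat one such distribution. Shifting its interval to start at $0$ leaves $D$ unchanged and does not decrease $\Phi(m)$, so we assume that it starts at $0$.

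If the interval is infinite, then $t>1$ and $tm=1+m$, so $\Phi(m)\leq0$. Otherwise, let the interval be $\{0,\dots,M\}$. Then $D(p)=p_M$, and $tp_i=p_{i-1}$ for $1\leq i\leq M$ gives $tm=m+1-(M+1)p_M$. With this identity, $D(p)\geq\Phi(m)$ becomes
\begin{equation}\label{disc}
p_M(\sigma M-m)\leq\sigma(1-\sigma).
\end{equation}
This is clear for $M=0$, so let $M\geq1$.

Suppose first that $t=e^{-\eta}\leq1$, and set $z=(M+1)\eta$. If $X$ has density proportional to $e^{\eta x}$ on $[0,M+1)$, then $\lfloor X\rfloor$ has law $p$. The density is non-decreasing, so $p_M\leq\beta(z)/(M+1)$. The fractional part of $X$ has mean $\ell(\eta)\leq\ell(z)$, so
\[
m=(M+1)\ell(z)-\ell(\eta)\geq M\ell(z).
\]
Thus $p_M(\sigma M-m)\leq\beta(z)(\sigma-\ell(z))^+$, and \eqref{disc} follows from \eqref{cont}.

Now suppose that $t=e^{\eta}>1$, and set $u=M\eta/2$. Let $Y$ be uniform on $\{-M/2,-M/2+1,\dots,M/2\}$. By symmetry, and by the convexity of $\sinh$ on $[0,u]$,
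\[
\frac M2-m=\frac{\E[Y\sinh\eta Y]}{\E\cosh\eta Y}\leq\frac{2\sinh u}{M}\,\E Y^2=\frac{M+2}{6}\sinh u.
\]
On the other hand,
\[
\frac1{p_M}-M=\sum_{i=0}^Mt^i-M\geq(M+1)e^u-M=M(e^u-1)+e^u\geq(M+2)\sinh u.
\]
Put $x=Mp_M\in[0,1]$. The two estimates give $p_M(M/2-m)\leq(1-x)/6$. Hence
\[
p_M(\sigma M-m)\leq x\big(\sigma-\tfrac12\big)+\tfrac16(1-x)\leq\sigma-\tfrac12\leq\sigma(1-\sigma),
\]
where the last two steps use $\sigma\geq2/3$ and $\sigma^2\leq1/2$.
\end{proof}

\subsection{Constraints satisfied by every policy}

A \emph{plan} $(a,y,s)$ consists of admission rates $a_k\in[\underline\Lambda_k,\Lambda_k]$, population targets $y_k\geq0$, and a non-increasing function $s:(0,1)\to[0,\bar\mu]$. The throughput needed to meet the target of class $k$ is
\[
\gamma_k=(a_k-\theta_ky_k)^+.
\]
We call the plan \emph{feasible} if
\begin{equation}\label{feas}
\gamma(S)\leq\int_0^{y(S)/(1+y(S))}s(u)\,\mathrm du\qquad\mbox{for all }S\subseteq\{1,\dots,K\}.
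\end{equation}

\begin{Proposition}\label{P31}
Let $N$ and $(\lambda_k,\mu_k)_k$ be as in Lemma \ref{L21}. There is a feasible plan, not depending on the costs, such that
\[
y_k=\kappa\,\E N_k,\qquad g_k(\Lambda_k-a_k)\leq\kappa\,\E g_k(\Lambda_k-\lambda_k),\qquad\int_0^1f(s(u))\,\mathrm du\leq\kappa\,\E f(\mu).
\]
\end{Proposition}

\begin{proof}
Set $y_k=\kappa\E N_k$ and
\[
a_k=\max_{0\leq\alpha\leq\Lambda_k}\big\{\alpha-\kappa\,\E(\alpha-\lambda_k)^+\big\},
\]
and let $\alpha_k$ attain the maximum. Clearly $a_k\leq\Lambda_k$, and the choice $\alpha=\underline\Lambda_k$ gives $a_k\geq\underline\Lambda_k$. By definition, $(\alpha-a_k)^+\leq\kappa\E(\alpha-\lambda_k)^+$ for all $\alpha\in[0,\Lambda_k]$. By convexity, $g_k(\Lambda_k-\cdot)$ is an integral of the functions $(\alpha-\cdot)^+$ against a non-negative measure on $[0,\Lambda_k]$. This proves the bound on $g_k$.

Let $Q$ be the non-increasing function on $(0,1)$ that has the law of $\mu$ under Lebesgue measure, and set $s(u)=Q(u/\kappa)$. Since $f\geq0$, we have $\int_0^1f(s)=\kappa\int_0^{1/\kappa}f(Q)\leq\kappa\E f(\mu)$. Moreover, for $\rho\in(0,1)$,
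\begin{equation}\label{tail}
\int_0^\rho s(u)\,\mathrm du=t\rho+\kappa\,\E(\mu-t)^+\qquad\mbox{when }t=s(\rho).
\end{equation}

It remains to prove \eqref{feas}. Its right side increases with $S$, so we may assume that $\gamma_k>0$ for all $k\in S$. Let $p$ be the law of $N(S)$, let $A=\sum_{k\in S}\alpha_k$, and let $t\geq0$. By \eqref{cross},
\[
Ap_i-tp_{i+1}=\E\big[A-\lambda(S);\,N(S)=i\big]+\E\Big[\sum_{k\in S}(\mu_k+\theta_kN_k)-t;\,N(S)=i+1\Big].
\]
Summing the positive parts gives
\[
\sum_{i\geq0}(Ap_i-tp_{i+1})^+\leq\sum_{k\in S}\E(\alpha_k-\lambda_k)^++\E(\mu-t)^++\sum_{k\in S}\theta_k\E N_k.
\]
Multiply by $\kappa$ and apply Lemma \ref{L32}. With $\rho=y(S)/(1+y(S))$, we obtain
\begin{equation}\label{allt}
\sum_{k\in S}(a_k-\theta_ky_k)\leq t\rho+\kappa\,\E(\mu-t)^+\qquad\mbox{for all }t\geq0.
\end{equation}
(The derivation of \eqref{allt} is valid for every $S$.) If $\rho>0$, take $t=s(\rho)$ and use \eqref{tail}. If $\rho=0$, take $t=\bar\mu$.
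\end{proof}

\subsection{Priority queues with abandonments}

In this subsection we consider a preemptive priority queue with labels $1,\dots,J$. Label $j$ has arrival rate $\nu_j$, abandonment rate $\vartheta_j$ and service rate $s_j$, where
\[
s_1\geq s_2\geq\dots\geq s_J>0.
\]
In steady state, let $X_j$ be the number of label $j$ customers, and set
\[
Z_j=X_1+\dots+X_j,\qquad B_j=\Prob(Z_j>0),\qquad Z_0=B_0=0.
\]
If all $\vartheta_j>0$, each label is dominated by an infinite server queue. In that case the steady state exists and has finite moments of all orders.

\begin{lemma}\label{L33}
Suppose that all $\vartheta_j>0$. Then any two non-decreasing functions of $(X_1,\dots,X_J)$ of at most linear growth are non-negatively correlated. Moreover, $\Var X_j\geq\E X_j$ for all $j$.
\end{lemma}

\begin{proof}
We construct the queue on $[0,T]$, starting empty, from a Poisson process $\xi$ with two kinds of points. A \emph{customer} carries an arrival time, a label and a patience time. \emph{Tokens} have unit intensity on $[0,T]\times[0,s_1]$. Order the customers by label and then by arrival time. A token $(\tau,w)$ removes the first customer present at time $\tau$ if $w$ is at most the service rate of that customer.

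Suppose that the sets of customers present in two copies of the queue satisfy $P\subseteq P'$. A token common to both copies preserves this inclusion. Indeed, if it removes a customer from $P'$ that also belongs to $P$, then that customer is first in $P$ and is removed from $P$ too. Common arrivals and abandonments also preserve the inclusion. Consequently, the set of customers present at time $T$ can only grow when a customer is added to $\xi$, and can only shrink when a token is added.

The Harris inequality for Poisson processes \cite[Theorem 20.4]{last} states that two square integrable functionals are non-negatively correlated if both are increasing in the points of a given set and decreasing in the points of its complement. This proves the first claim at time $T$.

For the second claim, let $I_\omega(\xi)$ indicate that the customer $\omega$ is present at time $T$. Let $n$ be the intensity measure of label $j$ customers, and let $X(\xi)$ be the number of them present at time $T$. The Mecke equation \cite[Theorem 4.1]{last} states that $\E\sum_{\omega}\phi(\omega,\xi)=\int\E\phi(\omega,\xi+\delta_\omega)\,n(\mathrm d\omega)$ for $\phi\geq0$, where the sum is over the label $j$ customers in $\xi$. Adding $\omega$ to $\xi$ removes no other customer from the set present at time $T$. Hence
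\begin{align*}
\E[X(X-1)]&\geq\int\E\big[I_\omega(\xi+\delta_\omega)X(\xi)\big]\,n(\mathrm d\omega)\\
&\geq\E X\int\E I_\omega(\xi+\delta_\omega)\,n(\mathrm d\omega)=(\E X)^2,
\end{align*}
where the second step is again the Harris inequality. Finally, let $T\to\infty$. The moments converge because of the domination by infinite server queues.
\end{proof}

Define $\psi(u)=u/(1-u)$ for $0\leq u<1$.

\begin{lemma}\label{L34}
If all $\vartheta_j>0$, then $\E X_j\leq\psi(B_j)-\psi(B_{j-1})$ for all $j$.
\end{lemma}

\begin{proof}
Let $I_j=\ind\{Z_j>0\}$. The total departure rate of the first $j$ labels is
\[
D_j=\sum_{i\leq j}\big[s_i(I_i-I_{i-1})+\vartheta_iX_i\big].
\]
In steady state, $Z_j$ and $Z_j^2$ have mean drift zero. This gives
\[
\E D_j=\Cov(Z_j,D_j)=\nu_1+\dots+\nu_j.
\]
Subtract the same identities for $j-1$, and note that $\Cov(Z_j,I_j)=(1-B_j)\E Z_j$. We obtain
\begin{align}
\nu_j&=s_j(B_j-B_{j-1})+\vartheta_j\E X_j,\label{flow}\\
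\nu_j&=s_j\big[(1-B_j)\E Z_j-(1-B_{j-1})\E Z_{j-1}\big]\nonumber\\
&\qquad+\Cov(X_j,D_{j-1}-s_jI_{j-1})+\vartheta_j\Cov(Z_j,X_j).\label{second}
\end{align}
The function $D_{j-1}-s_jI_{j-1}=\sum_{i<j}[(s_i-s_{i+1})I_i+\vartheta_iX_i]$ is non-decreasing in the state. By Lemma \ref{L33}, the first covariance in \eqref{second} is non-negative, and $\Cov(Z_j,X_j)\geq\Var X_j\geq\E X_j$. Comparing \eqref{flow} and \eqref{second} now yields
\[
(1-B_j)(1+\E Z_j)\leq(1-B_{j-1})(1+\E Z_{j-1}).
\]
By induction, both sides are at most $1$. Since $B_j<1$, it follows that
\[
\E X_j\leq(1+\E Z_{j-1})\frac{B_j-B_{j-1}}{1-B_j}\leq\frac{B_j-B_{j-1}}{(1-B_{j-1})(1-B_j)}=\psi(B_j)-\psi(B_{j-1}).\qedhere
\]
\end{proof}

The busy probabilities can be prescribed, and zero abandonment rates can be allowed.

\begin{corollary}\label{C31}
Let $\vartheta_j\geq0$ and $0=u_0<u_1<\dots<u_J<1$. There are arrival rates $\nu_j$ for which the queue is positive recurrent and, for all $j$,
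\[
B_j=u_j,\qquad\E X_j\leq\psi(u_j)-\psi(u_{j-1}),\qquad\nu_j=s_j(u_j-u_{j-1})+\vartheta_j\E X_j.
\]
\end{corollary}

\begin{proof}
Suppose first that all $\vartheta_j>0$. The probability $B_j$ depends only on $\nu_1,\dots,\nu_j$. It is continuous in $\nu_j$, because the stationary laws are tight for bounded rates and every limit point solves the limiting balance equations. It equals $B_{j-1}$ at $\nu_j=0$. It tends to $1$ as $\nu_j\to\infty$, since \eqref{flow} and Lemma \ref{L34} give $\nu_j\leq s_j+\vartheta_j\psi(B_j)$. So we can choose $\nu_1,\nu_2,\dots$ in turn to make $B_j=u_j$. The other two statements are Lemma \ref{L34} and \eqref{flow}.

In general, replace each zero $\vartheta_j$ by $\varepsilon\in(0,1)$. The resulting means and arrival rates are bounded uniformly in $\varepsilon$, and $\nu_j\geq s_j(u_j-u_{j-1})>0$. Along a sequence $\varepsilon\downarrow0$, the rates and the stationary laws therefore converge. The limit law solves the balance equations of an irreducible non-explosive chain, which is thus positive recurrent. The probabilities $B_j$ are preserved in the limit, and the bounds on the means follow from Fatou's lemma. The last identity is flow balance in the limiting chain.
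\end{proof}

\subsection{Construction of the static policy}

Corollary \ref{C31} suggests treating $(0,1)$ as the time of the server, arranged in order of priority. A set $I\subseteq(0,1)$ supplies throughput $\int_Is$ and accounts for a population of at most $\int_I\psi'$. The next lemma divides this time among the classes.

\begin{lemma}\label{L35}
For every feasible plan there are disjoint sets $I_1,\dots,I_K\subseteq(0,1)$, made up of at most $2K-1$ intervals in total, such that
\[
\int_{I_k}s(u)\,\mathrm du=\gamma_k,\qquad\int_{I_k}\psi'(u)\,\mathrm du\leq y_k\qquad\mbox{for all }k.
\]
\end{lemma}

\begin{proof}
Take $I_k=\emptyset$ when $\gamma_k=0$, and discard these classes. Change variables to $v=\psi(u)$, and set $r(v)=s(v/(1+v))/(1+v)^2$ and $R(v)=\int_0^vr$. The function $r$ is non-negative and integrable on $(0,\infty)$, and \eqref{feas} says that $\gamma(S)\leq R(y(S))$ for all $S$. It suffices to find disjoint subsets of $(0,\infty)$ with lengths $y_k$ on which $r$ integrates to $\gamma_k$.

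Fix a class $k$. The integral of $r$ over the window $(w,w+y_k]$ is continuous in $w$, is at least $\gamma_k$ at $w=0$, and tends to $0$ as $w\to\infty$. Choose $w$ so that it equals $\gamma_k$, and give this window to class $k$. Delete the window and close the gap. The new cumulative function is
\[
\tilde R(v)=\begin{cases}R(v)&\mbox{for }v\leq w,\\ R(v+y_k)-\gamma_k&\mbox{for }v>w.\end{cases}
\]
For $k\notin S$, the constraints for $S$ and for $S\cup\{k\}$ show that $\gamma(S)\leq\tilde R(y(S))$ in the first and second case, respectively. We can therefore continue by induction. Each step adds at most two endpoints on the original half-line, and $2K$ points bound at most $2K-1$ consecutive intervals.
\end{proof}

\begin{Proposition}\label{P32}
For every feasible plan there is a static policy $\hat\pi$, not depending on the costs, that has admission rates $a_k$ and satisfies
\[
L_k(\hat\pi)\leq y_k\quad\mbox{for all }k,\qquad F(\hat\pi)\leq\int_0^1f(s(u))\,\mathrm du.
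\]
At most $2K-1$ of its labels have a positive service rate. If $K=1$, one label suffices.
\end{Proposition}

\begin{proof}
Number the intervals of Lemma \ref{L35} from left to right as $E_1,\dots,E_J$, omitting those on which $s$ integrates to zero. Give label $j$ the class $k(j)$ that owns $E_j$, and let $s_j$ be the average of $s$ over $E_j$. Then $\bar\mu\geq s_1\geq\dots\geq s_J>0$. Put $u_j=|E_1|+\dots+|E_j|<1$, and choose the rates $\nu_j$ by Corollary \ref{C31} with $\vartheta_j=\theta_{k(j)}$.

The interval $(u_{j-1},u_j)$ is obtained by moving $E_j$ to the left, and $\psi'$ is increasing. Hence $\E X_j\leq\int_{E_j}\psi'$. The labels of class $k$ thus have total throughput $\gamma_k$ and total mean population at most $y_k$.

If $\gamma_k>0$, their total arrival rate is at most $\gamma_k+\theta_ky_k=a_k$, and if $\gamma_k=0$, it is zero. When $\theta_k=0$, it equals $a_k$, and so $L_k(\hat\pi)\leq y_k$. When $\theta_k>0$, we give the remaining class $k$ arrivals a label with service rate zero, which does not affect the other labels. Flow balance then gives $L_k(\hat\pi)=(a_k-\gamma_k)/\theta_k\leq y_k$. By Jensen's inequality,
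\[
F(\hat\pi)=\sum_j|E_j|f(s_j)\leq\int_0^1f(s(u))\,\mathrm du.
\]

Now let $K=1$, and drop the class index. If $\gamma=0$, use the service rate zero. Otherwise $\rho=y/(1+y)$ is positive. Choose the constant service rate $\hat s>0$ for which the mean population is exactly $y$. For $\theta=0$, this rate is $a/\rho$. For $\theta>0$, it exists because the mean varies continuously from $a/\theta>y$ to $0$ as the rate goes from $0$ to $\infty$. The throughput is then $\gamma$. The busy probability $B$ satisfies $B\geq\rho$, with equality if $\theta=0$ and by Lemma \ref{L34} if $\theta>0$. Therefore \eqref{feas} gives $\hat s=\gamma/B\leq\gamma/\rho\leq\bar\mu$. Since $f(x)/x$ and $f$ are non-decreasing, \eqref{feas} and Jensen's inequality give
\[
Bf(\gamma/B)\leq\rho f(\gamma/\rho)\leq\int_0^\rho f(s(u))\,\mathrm du.\qedhere
\]
\end{proof}

Theorem \ref{T31} follows by combining Lemma \ref{L21} with Propositions \ref{P31} and \ref{P32}.

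\begin{remark}\label{R31}
If $f=0$ and there is no admission control, only the scheduling problem remains. The token coupling in Lemma \ref{L33} shows that raising the service rates of a static policy never increases a population. We may therefore raise all of them to $\bar\mu$. Thus a non-idling rule that fixes each customer's priority at random on arrival is within the factor $\kappa$ of optimal, with no ordering conditions on the costs or the abandonment rates.
\end{remark}

\begin{remark}
Let $K=1$ and $\theta_1=0$, with no admission control. Under processor sharing, if the service rate depends only on the number of customers, the stationary law of that number depends on the service distribution only through its mean \cite[Section 3.3]{kelly}. Within this class of policies, a constant rate is therefore within the factor $\kappa$ of optimal for every service distribution with finite mean. This is the setting of \cite{wierman}.
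\end{remark}

\section{Sharpness of the constant}\label{S4}

Service rate control alone, or admission control alone, already forces the constant $\kappa$.

\begin{theorem}\label{T41}
For every $\kappa'<\kappa$, there is a system with $K=1$, $\theta_1=0$ and no admission control in which $C^s>\kappa'C^*$. There is also such a system with $K=1$, $\theta_1=0$, admission control and $f=0$.
\end{theorem}

\begin{proof}
Fix $z$ with $\kappa(z)>\kappa'$. Write $\beta=\beta(z)$, $\ell=\ell(z)$ and $r=\kappa(z)\ell$. The quadratic equation for $\kappa(z)$ gives
\begin{equation}\label{ratio}
\frac{r^2z+2r}{\ell+r^2\beta}=\kappa(z).
\end{equation}
For a large integer $M$, let $t=e^{-z/M}$ and take
\[
\underline\Lambda_1=\Lambda_1=H_1=1,\qquad\bar\mu=2,\qquad f(\mu)=r^2M^2(\mu-t)^+.
\]

Consider the policy that serves at rate $t$ in states $1,\dots,M$ and at rate $2$ in higher states. Its stationary law satisfies $p_i\propto e^{zi/M}$ for $i\leq M$, and $p_{M+i}=2^{-i}p_M$ for $i\geq0$. As $M\to\infty$, we have $Mp_M\to\beta$, and the mean divided by $M$ tends to $\ell$. The service cost is $r^2M^2(2-t)p_M$. Hence
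\begin{equation}\label{dyn}
C^*\leq M\big(\ell+r^2\beta+o(1)\big).
\end{equation}

Now take any static policy with finite cost, and omit labels with $\nu_j=0$. Put $\tilde s_j=\max\{s_j,t\}$ and $b=\sum_j\nu_j/\tilde s_j$. Label $j$ is in service for a fraction $\nu_j/s_j$ of the time, so the service cost is $r^2M^2(1-tb)$. Divide the service requirement of each label $j$ customer by $\tilde s_j$. The unfinished work, measured in this way, is processed at rate at most $1$, and its mean is $\sum_j\E X_j/\tilde s_j\leq L_1/t$. It is at least the unfinished work of the non-idling $M/G/1$ queue with the same input. So $b<1$, and the Pollaczek--Khinchine formula and Jensen's inequality give
\[
\frac{L_1}{t}\geq\frac{\sum_j\nu_j/\tilde s_j^2}{1-b}\geq\frac{b^2}{1-b}\geq\frac1{1-b}-2.
\]
The total cost is therefore at least
\begin{align}
\frac{t}{1-b}-2+r^2M^2(1-tb)&\geq r^2M^2(1-t)+2trM-2\nonumber\\
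&=M\big(r^2z+2r+o(1)\big),\label{stat}
\end{align}
where we used $1-tb=(1-t)+t(1-b)$ and the inequality of arithmetic and geometric means. The first claim follows from \eqref{ratio}, \eqref{dyn} and \eqref{stat}.

For the second claim, keep $\Lambda_1=H_1=1$, and take $\underline\Lambda_1=0$, $\bar\mu=t$, $f=0$ and $g_1(x)=r^2M^2x$. Serving at rate $t$ and admitting when fewer than $M$ customers are present gives \eqref{dyn}. A static policy with admission rate $tb$ has infinite cost unless $b<1$, and then it costs at least $b/(1-b)+r^2M^2(1-tb)$. So \eqref{stat} applies again.
\end{proof}

\begin{remark}
Requiring $\theta_1>0$ does not improve the guarantee for a constant service rate. Fix the first system above, keep $H_1=1$, and let $\theta_1\downarrow0$. The cost of the threshold policy converges, by dominated convergence. For constant rates with bounded costs, the stationary laws are tight, and their limit points are stationary laws of $M/M/1$ queues. By Fatou's lemma, \eqref{stat} bounds the lower limit of these costs.
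\end{remark}

\section{Strict priorities and unequal service requirements}\label{S5}

We first show that the random labels in Theorem \ref{T31} are needed. In particular, neither the $c\mu$ rule nor the $c\mu/\theta$ rule has a constant factor guarantee.

\begin{Proposition}
With $K=2$, $f=0$ and no admission control, the best static policy with one label per class can cost an arbitrarily large multiple of $C^*$.
\end{Proposition}

\begin{proof}
For small $\varepsilon>0$, take
\[
\bar\mu=1,\quad\Lambda_1=\Lambda_2=\tfrac12,\quad\theta_1=\varepsilon^4,\quad\theta_2=0,\quad H_1=\varepsilon^{-2},\quad H_2=1.
\]
By Remark \ref{R31}, it is enough to consider the two strict priority rules at rate $1$. Inequality \eqref{allt} with $S=\{1,2\}$ and $t=1$ shows that every stable policy satisfies
\[
\kappa\varepsilon^4L_1(1+\kappa L_1+\kappa L_2)\geq1.
\]
If class $1$ has priority, then $L_1\leq1$, so $L_2$ is at least of order $\varepsilon^{-4}$. If class $2$ has priority, then $L_2=1$, so $L_1$ is at least of order $\varepsilon^{-2}$. In both cases the cost is at least of order $\varepsilon^{-4}$.

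Instead, leave a stream of class $1$ customers of rate $\varepsilon^3$ unserved, and give priority to the rest of class $1$. Comparison with $M/M/1$ queues gives $L_1\leq1+\varepsilon^{-1}$ and $L_2\leq\varepsilon^{-3}$. Hence $C^*\leq3\varepsilon^{-3}$.
\end{proof}

The common service requirement is also needed.

\begin{Proposition}
If two classes may have exponential service requirements with different means, then $C^s/C^*$ is unbounded.
\end{Proposition}

\begin{proof}
Let $1/\varepsilon$ be a large integer, and take $\bar\mu=1$, $f=0$ and $\theta_k=\underline\Lambda_k=0$. Class $1$ has mean requirement $1$, with $\Lambda_1=\varepsilon$, $H_1=1$ and $g_1(x)=x/\varepsilon$. Class $2$ has mean requirement $\varepsilon^2$, with $\Lambda_2=\varepsilon^{-2}$, $H_2=\varepsilon^2$ and $g_2(x)=\varepsilon^2x$. The holding cost then equals the mean unfinished work.

A static policy with $a_1<\varepsilon/2$ costs at least $1/2$. If $a_1\geq\varepsilon/2$, let $\zeta=1-\varepsilon^2a_2$ be the admission cost of class $2$. By the Pollaczek--Khinchine formula, the total cost is at least $\zeta+\varepsilon/(2\zeta)\geq\sqrt{2\varepsilon}$.

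Now admit all of class $1$ and give it priority. Admit class $2$ only when class $1$ is absent and fewer than $1/\varepsilon$ class $2$ customers are present. In steady state the two populations are independent. The first is geometric with ratio $\varepsilon$, and the second is uniform on $\{0,\dots,1/\varepsilon\}$. The cost is at most $2\varepsilon+\varepsilon/(1-\varepsilon)+\varepsilon/2\leq5\varepsilon$.
\end{proof}

\section{Computational bounds}\label{S6}

The static policy of Theorem \ref{T31} is built from a dynamic policy. One with the same guarantee on total cost can be found without solving the control problem. Let $Z^*$ be the optimal value of the following convex program in the non-negative variables $a_k,\gamma_k,b_k,y_k$:
\begin{align*}
\mbox{minimize}\quad&\sum_k\big[H_ky_k+g_k(\Lambda_k-a_k)+b_kf(\gamma_k/b_k)\big]\\
\mbox{subject to}\quad&\underline\Lambda_k\leq a_k\leq\Lambda_k,\qquad a_k-\theta_ky_k\leq\gamma_k\leq\bar\mu b_k\qquad\mbox{for all }k,\\
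&b(S)\leq\frac{y(S)}{1+y(S)}\qquad\mbox{for all }S.
\end{align*}
Here $b_k$ is the fraction of time spent on class $k$, and the last cost term is zero when $b_k=0$.

\begin{theorem}\label{T61}
In the model of Section \ref{S2}, we have $C^*\leq C^s\leq Z^*\leq\kappa C^*$.
\end{theorem}

\begin{proof}
Given a feasible point of the program, let $s$ take the values $\gamma_k/b_k$, in decreasing order, on consecutive intervals of lengths $b_k$, and let $s$ vanish afterwards. Then $\gamma(S)\leq\int_0^{b(S)}s$ for all $S$. Since $\gamma_k\geq(a_k-\theta_ky_k)^+$, the plan $(a,y,s)$ is feasible. Proposition \ref{P32} gives a static policy whose cost is at most the objective value. Thus $C^s\leq Z^*$.

Conversely, given a stable policy $\pi$, take the plan of Proposition \ref{P31} and the sets of Lemma \ref{L35}, and put $b_k=|I_k|$. Then $\gamma_k\leq\bar\mu b_k$. Since $\psi'$ is increasing,
\[
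\psi(b(S))\leq\sum_{k\in S}\int_{I_k}\psi'\leq y(S).
\]
So $(a,\gamma,b,y)$ is feasible. By Jensen's inequality, $b_kf(\gamma_k/b_k)\leq\int_{I_k}f(s)$. Hence the objective value is at most $\kappa C(\pi)$.
\end{proof}

The constraints indexed by $S$ can be checked by sorting. The function $x/(1+x)$ is a minimum of affine functions, so a most violated set can be chosen to consist of the classes with the largest ratios $b_k/y_k$. Only $K$ sets need to be examined. Given a solution, Lemma \ref{L35} produces the labels and their service rates explicitly. The label probabilities are not in closed form. They are obtained from the at most $2K-1$ scalar equations $B_j=u_j$ of Corollary \ref{C31}, solved one after another.

\section{Conclusion}\label{S7}

For a Markovian single server queue with a common service requirement, preemptive service, abandonments throughout the stay and convex control costs, the supremum of the ratio between the best static and the best dynamic long-run average cost is $\kappa=1.419\ldots$. Adding classes, unequal abandonment rates, admission control and scheduling does not raise this supremum above its value for service rate control of the $M/M/1$ queue.

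We have not treated discounting, several servers or non-exponential patience times. We also do not know whether $\kappa$ remains sharp when scheduling is the only control. Finally, Section \ref{S5} shows that unequal service requirements call for some dependence on the state, and it is open how much is needed to recover a constant factor.

\end{document}
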